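\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TPTLbP}{TPTL$_{\mathrm b}$+P}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\Lim}{\mathsf{lim}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\name}[1]{\mathit{#1}}

\title{The Complexity of Reactive Synthesis\\ for TPTL and TPTL$_{\mathrm b}$+Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

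\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the complexity of reactive synthesis for Timed Propositional Temporal Logic (TPTL) and for its bounded variant with past operators (\TPTLbP), over integer time and with constants written in binary. Both logics have an EXPSPACE-complete satisfiability problem, and the usual route through determinisation takes triply exponential time for both. We prove that, under complete information, realisability is 2EXPTIME-complete for \TPTLbP, as it is for untimed LTL, and 3EXPTIME-complete for TPTL. The doubly exponential bound also holds for metric temporal logic with past, and for TPTL with a fixed number of variables and no congruences. It needs no limit on the number of states that share a timestamp. It comes from a determinisation in which the timing information is handled deterministically, and only one bit is guessed for each limit of the temporal shift of a subformula. If some inputs are hidden from the controller, realisability is 3EXPTIME-complete for all these logics, whereas for LTL hidden inputs are known to come at no cost.
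\end{abstract}

\section{Introduction}

Reactive synthesis asks for a controller that satisfies a specification against every behaviour of its environment. For Linear Temporal Logic (LTL), deciding whether such a controller exists, the \emph{realisability} problem, is 2EXPTIME-complete~\cite{PR89,Rosner92}. This remains so when some inputs are hidden from the controller~\cite{KV00}. For real-time specifications the problem is undecidable over dense time, even without punctual constraints~\cite{DGRR09,BEGHMS16}. It is decidable over the integer-time semantics of Alur and Henzinger~\cite{AH93,AH94}, where each state carries the reading of a digital clock and any finite number of states may occur between two ticks.

The standard logics for this semantics are Metric Temporal Logic, possibly with past (MTL+P)~\cite{AH93}, and Timed Propositional Temporal Logic (TPTL)~\cite{AH94}. Unrestricted past operators make TPTL non-elementary~\cite{AH93}. For this reason Della Monica et al.~\cite{DGMSS17} introduced \emph{bounded} TPTL with past (\TPTLbP), in order to encode timeline-based planning problems. Planning in an uncertain environment leads in turn to games~\cite{GMCOR18}. Satisfiability is EXPSPACE-complete for all three logics. Geatti, Gigante, Montanari and Reynolds~\cite{GGMR18} further showed that TPTL and \TPTLbP{} are decided by one and the same tableau, instantiated with two different \emph{temporal shift} operators. The B\"uchi automata underlying these procedures are doubly exponential, so determinising them gives a triply exponential synthesis algorithm. To the best of our knowledge, it was not known whether the third exponential is needed.

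Work on synthesis with large time constants has mostly dealt with safety fragments, such as bounded response~\cite{MNP07}, extended bounded response~\cite{CGGMT20}, and Safety LTL with bounded operators~\cite{HD23}. The closest earlier result is due to Ni\v{c}kovi\'c and Piterman~\cite{NP10}. They translate future MTL, over signals of bounded variability, into doubly exponential deterministic timed automata, by separating a deterministic monitor of the input from a discrete component that makes predictions. Our construction adopts this two-layer architecture. For future MTL with boundedly many states per time unit, it should be regarded as a variant of theirs. The logics considered here raise three further difficulties. A time window may contain arbitrarily many states, so it cannot be stored. Past and future operators may be nested. Finally, variables may be carried across unbounded operators, so that one subformula gives rise to many different predictions.

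In this paper, we settle the complexity of realisability for these logics (Table~\ref{tab:results}). We work with \emph{directed} formulae, in which no variable is carried across both an unbounded future and an unbounded past operator. They include TPTL, \TPTLbP{} and MTL+P. Their \emph{width} is the largest number of variables carried across one unbounded operator. Then
(i)~we translate directed formulae of fixed width, in which no congruence crosses an unbounded operator, into doubly exponential deterministic parity automata, which gives the 2EXPTIME bounds;
(ii)~we extend these bounds, for formulae without congruences, to real-valued time with a given bound on the number of distinct timestamps per time unit;
(iii)~we show that each of unbounded width, congruences across unbounded operators, failure of directedness, and hidden inputs is enough on its own for 3EXPTIME-hardness; and
(iv)~we show that congruence-free TPTL with a fixed number $k\ge2$ of variables takes time $2^{2^{n^{\Theta(k)}}}$.
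As a by-product, TPTL can be exponentially more succinct than \TPTLbP{} and MTL+P.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Logic & Complete information & Hidden inputs\\
\midrule
LTL (known) & 2EXPTIME~\cite{PR89,Rosner92} & 2EXPTIME~\cite{KV00}\\
\midrule
\TPTLbP & 2EXPTIME & 3EXPTIME\\
MTL+P, with interval constraints & 2EXPTIME & 3EXPTIME\\
TPTL, fixed $k\ge2$ variables, no congruences & 2EXPTIME & 3EXPTIME\\
TPTL & 3EXPTIME & 3EXPTIME\\
\bottomrule
\end{tabular}
\caption{Realisability over integer time, with binary constants. All entries are completeness results.}
\label{tab:results}
\end{table}

The starting point is the requirement in~\cite{GGMR18} that repeated temporal shifts of a formula converge. A formula has exponentially many shifts, and a tableau treats them all alike. We show that only their \emph{limits} have to be guessed. A \TPTLbP{} formula has linearly many limits, while a TPTL formula can have exponentially many, and this is what separates the two logics.

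Section~\ref{sec:logics} defines the logics and the problem. Section~\ref{sec:construction} describes the automata, and Section~\ref{sec:correct} proves them correct. Section~\ref{sec:complexity} contains the upper and lower bounds, and Section~\ref{sec:conclusions} lists some open problems.

\section{Timed Logics and Realisability}
\label{sec:logics}

We use one syntax for all the logics. Formulae over a finite set $\AP$ of proposition letters are given by
\begin{align*}
\phi := {}& \top \mid p \mid \neg\phi \mid \phi\lor\phi \mid x.\phi \mid x\le y+c \mid x\le c \mid x\equiv_m y+c \mid x\equiv_m c\\
 {}\mid{} & \X_w\phi \mid \phi\Un_w\phi \mid \Y_w\phi \mid \phi\Si_w\phi,
\end{align*}
where $p\in\AP$, $x$ and $y$ are variables, $c\in\mathbb Z$, $m\ge1$, and $w\in\mathbb N\cup\{\infty\}$. The four kinds of atoms with variables are \emph{constraints}. The first kind are \emph{difference constraints}, and the last two are \emph{congruences}. We omit the bound $w=\infty$. We use the usual abbreviations, including $\F_w\phi=\top\Un_w\phi$, $\G\phi=\neg\F\neg\phi$ and $\mathsf P\phi=\top\Si\phi$. The release, triggered and weak operators of~\cite{GGMR18} are obtained by negation. Subformulae are always understood as nodes of the syntax tree. The \emph{size} of a formula is the number of its nodes plus the total length of its constants in binary.

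A \emph{timed state sequence} $\rho=(\sigma,\tau)$ consists of states $\sigma_i\subseteq\AP$ and timestamps $\tau_i\in\mathbb N$, for $i\ge0$, where $\tau$ is non-decreasing and unbounded. An \emph{environment} $\xi$ maps variables to integers. Letters, connectives and constraints have the obvious meaning at a position $i$ under $\xi$, and:
\begin{itemize}
\item $x.\psi$ holds at $i$ under $\xi$ if $\psi$ holds at $i$ under $\xi[x\leftarrow\tau_i]$;
\item $\X_w\beta$ holds at $i$ if $\tau_{i+1}-\tau_i\le w$ and $\beta$ holds at $i+1$;
\item $\alpha\Un_w\beta$ holds at $i$ if, for some $j\ge i$ with $\tau_j-\tau_i\le w$, $\beta$ holds at $j$ and $\alpha$ holds at $i,\dots,j-1$.
\end{itemize}
The \emph{past} operators $\Y_w$ and $\Si_w$ are the mirror images of the \emph{future} operators $\X_w$ and $\Un_w$, with $\Y_w\beta$ false at position $0$. For closed $\phi$, we write $\rho\models\phi$ if $\phi$ holds at position $0$. A formula is \emph{temporal} if its main operator is one of these four, and \emph{unbounded} if moreover the bound of that operator is $\infty$.

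\begin{definition}[Directedness, width, period]
A closed formula is \emph{directed} if no occurrence of a variable is free both in an unbounded future subformula and in an unbounded past subformula. Its \emph{width} is the largest number of free variables of an unbounded subformula, or $0$ if there is none. Its \emph{period} is the least common multiple of the moduli of those congruences that contain a variable occurrence which is free in some unbounded subformula, or $1$ if there are none.
\end{definition}

The logics of Table~\ref{tab:results} fit in as follows.
\begin{itemize}
\item \TPTLbP{} allows the bound $\infty$ only on closed subformulae. Its formulae are those of width $0$. They are directed and have period $1$, whatever congruences they contain.
\item TPTL+P allows only the bound $\infty$, and TPTL is its future fragment. TPTL formulae are directed. Those with $k$ variable names, which may be reused, have width at most $k$.
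\item MTL+P has until and since operators constrained by intervals $I$. Its until is $x.(\alpha\Un y.(y-x\in I\land\beta))$ with $\alpha$ and $\beta$ closed. The strict version has an $\X$ after the quantifier $x$, and the other operators are similar. Thus MTL+P translates linearly into directed formulae of width at most $1$ and period $1$.
\end{itemize}

\begin{definition}[Realisability]
Let $\phi$ be a closed formula whose letters are partitioned into \emph{inputs} and \emph{outputs}. In round $i=0,1,\dots$, Environment chooses a timestamp $\tau_i$, not smaller than the previous one, and the inputs of $\sigma_i$. Then Controller chooses the outputs of $\sigma_i$. Controller wins if $\tau$ is bounded or $(\sigma,\tau)\models\phi$. The formula is \emph{realisable} if Controller has a winning strategy. In the problem with \emph{hidden inputs}, a set of inputs is also given on which the strategy must not depend.
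\end{definition}

Unless hidden inputs are mentioned, information is complete. We rely on two standard results.

\begin{proposition}[Determinisation and parity games~\cite{Piterman07,Zielonka98}]
\label{prop:tools}
A B\"uchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ priorities, computable in time polynomial in $2^{q\log q}$ and the size of the alphabet. Parity games are positionally determined, and a game of size $g$ with $d$ priorities can be solved in time $g^{O(d)}$.
\end{proposition}

\section{The Automata for Directed Formulae}
\label{sec:construction}

In this section and the next, $\phi$ is a closed directed formula of size $n$, width $k$ and period $M$, and $\AP$ is the set of its letters. We rename variables so that each is bound only once. We put $\phi^*=\X\phi$ and
\[
N=(n+1)^{2k+1}M^k .
\]
Let $M_0$ be the least common multiple of all the moduli in $\phi$. Let $C$ be $1$ plus the sum of all finite bounds $w$ and of the absolute values of all constants $c$ in $\phi$, counted with repetitions. Both $M_0$ and $C$ are $2^{O(n)}$. The \emph{height} of a formula is the nesting depth of its temporal operators.

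The construction has two layers. A deterministic machine with $2^{2^{O(n)}}$ states describes a sliding window of time. A B\"uchi automaton with only $2^{O(N)}$ states reads these descriptions, and it is the only part to be determinised.

\subsection{Blocks}

Fix a timed state sequence $\rho$. For an \emph{instant} $s\in\mathbb Z$, the \emph{block} $B_s$ is the finite, possibly empty, word formed by the states with timestamp $s$. The \emph{encoding} of $\rho$ is the word $B_0\#B_1\#\cdots$ over $2^{\AP}\cup\{\#\}$. The encodings are exactly the words with infinitely many states and infinitely many symbols $\#$.

The \emph{operands} of $\alpha\Un_w\beta$ and $\alpha\Si_w\beta$ are $(\alpha,\beta)$. Those of $\X_w\beta$ and $\Y_w\beta$ are $(\bot,\beta)$.

\begin{definition}[Block values]
Let $\theta$ be a future temporal formula with operands $(\alpha,\beta)$ and bound $w$. Evaluating $\alpha$ and $\beta$ in $\rho$ under $\xi$, we define three truth values:
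\begin{itemize}
\item $\hit(\theta,\xi,s)$: some position of $B_s$ satisfies $\beta$, and all earlier positions of $B_s$ satisfy $\alpha$;
\item $\pass(\theta,\xi,s)$: all positions of $B_s$ satisfy $\alpha$;
\item $\out(\theta,\xi,s)$: for some $s'$ with $s<s'\le s+w$, we have $\hit(\theta,\xi,s')$, and $\pass(\theta,\xi,u)$ for all $s<u<s'$.
\end{itemize}
For past formulae the definitions are mirrored. We omit $\xi$ when $\theta$ is closed.
\end{definition}

The following facts, and their mirror images, are immediate from the semantics. Let $i$ be a position of $B_s$.
\begin{enumerate}
\item[(F1)] $\theta=\X_w\beta$ holds at $i$ if and only if either $i$ is not the last position of $B_s$ and $\beta$ holds at $i+1$, or $i$ is the last one and $\out(\theta,\xi,s)$ holds.
\item[(F2)] $\theta=\alpha\Un_w\beta$ holds at $i$ if and only if either it has a witness $j$ inside $B_s$, or $\alpha$ holds from $i$ to the end of $B_s$ and $\out(\theta,\xi,s)$ holds.
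\item[(F3)] If $\theta$ is an unbounded future formula, then
\[
\out(\theta,\xi,s-1)=\hit(\theta,\xi,s)\lor\bigl(\pass(\theta,\xi,s)\land\out(\theta,\xi,s)\bigr).
\]
For an unbounded past formula, the right-hand side equals $\out(\theta,\xi,s+1)$.
\end{enumerate}
Moreover, for every $s<0$, we have $\rho\models\phi$ if and only if $\out(\phi^*,s)$ holds.

\subsection{Limit formulae}

Far from the instants at which its free variables were bound, an unbounded formula behaves like a closed one. Congruences aside, this closed formula corresponds to the fixed point of the temporal shift of~\cite{AH94,GGMR18}.

\begin{definition}[Limit formulae]
\label{def:limit}
Let $\theta$ be an unbounded formula and $\xi$ an environment. The closed formula $\Lim(\theta,\xi)$ is obtained by rewriting the constraints of $\theta$ as follows.
\begin{enumerate}
\item A constraint all of whose variables are free in $\theta$ becomes its truth value under $\xi$.
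\item Let $x$ be free and $y$ be bound in $\theta$. If $\theta$ is a future formula, $x\le y+c$ becomes $\top$ and $y\le x+c$ becomes $\bot$. If $\theta$ is a past formula, the two values are exchanged.
\item A congruence between a free variable $x$ and a bound variable $y$ becomes the congruence $y\equiv_m c'$, with $0\le c'<m$, obtained by substituting $\xi(x)$ for $x$.
\end{enumerate}
The \emph{limit closure} $\LL$ is the least set that contains $\phi^*$, and contains $\Lim(\theta,\xi)$ for every unbounded subformula $\theta$ of one of its members and every $\xi$.
\end{definition}

We continue to regard the truth values introduced by this rewriting as constraints. Each member of $\LL$ is then a copy of an unbounded subformula of $\phi^*$ in which only constraints have changed, and we identify its nodes with the corresponding nodes of $\phi^*$. It is directed, since the rewriting only removes occurrences of variables. We call the temporal subformulae of members of $\LL$ \emph{relevant}.

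\begin{lemma}
\label{lem:limit}
Let $\theta$ be relevant and unbounded. Suppose that $\theta$ is a future formula and $\xi(x)\le s-C$ for all its free variables $x$, or that $\theta$ is a past formula and $\xi(x)\ge s+C$ for all of them. Then $\out(\theta,\xi,s)=\out(\Lim(\theta,\xi),s)$.
\end{lemma}
\begin{proof}
We treat the future case, the other being symmetric. Rewritings 1 and 3 never change the value of a constraint, because the free variables keep their values throughout the evaluation.

Consider a difference constraint between a free $x$ and a bound $y$. The value $\out(\theta,\xi,s)$ depends only on the truth of the operands at positions with timestamp greater than $s$. Follow the semantic clauses from such a position down to the constraint. The occurrence of $x$ is free in $\theta$ and in every subformula on the way, so by directedness every past operator on the way is bounded. Hence time decreases in total by at most the sum of the finite bounds. By the choice of $C$, the variable $y$ receives a value greater than $\xi(x)+|c|$. Thus, whenever the constraint is evaluated, it has the value given by rewriting 2.
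\end{proof}

\begin{lemma}
\label{lem:count}
The set $\LL$ has at most $N$ elements and can be computed in time $2^{O(n^2)}$.
\end{lemma}
\begin{proof}
A member $\chi$ of $\LL$ arises from a chain of nested unbounded subformulae $\theta_1,\dots,\theta_r=\theta$ of $\phi^*$, listed from the outside in, by taking limits under environments $\xi_1,\dots,\xi_r$. There are at most $n+1$ choices for $\theta$. Fix one, and assume by symmetry that it is a future formula.

For each of the at most $k$ free variables $x$ of $\theta$, let $j(x)$ be the least $j$ such that $x$ is free in $\theta_j$, and put $v(x)=\xi_{j(x)}(x)$. The variable $x$ is eliminated at stage $j(x)$, and $\theta_{j(x)}$ is a future formula by directedness. The constraints of $\theta$ that mention a free variable appear in $\chi$ as follows.
\begin{itemize}
\item The form of the congruences is determined by $v$ modulo $M$. This gives at most $M^k$ possibilities.
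\item Each constraint $x\le c$ has its value under $v$. This gives at most $(n+1)^k$ possibilities.
\item Each difference constraint with one variable bound in $\theta$ has a value that does not depend on the chain.
\item A difference constraint between free variables $x$ and $y$ has its value under $v$ if $j(x)=j(y)$. If $j(x)<j(y)$, it is evaluated as if $x$ were much smaller than $y$. So all these constraints have their values at the single point $x\mapsto v(x)+j(x)K$, for large $K$. Since $n$ half-spaces of $\mathbb R^k$ induce at most $\sum_{i\le k}\binom ni\le(n+1)^k$ membership patterns, this gives at most $(n+1)^k$ possibilities.
\end{itemize}
The other constraints are unchanged, and the bound follows.

To compute $\LL$, sort the values of $\xi$ on the free variables together with $0$. A gap longer than $C+M_0$ between consecutive values can be shortened by $M_0$, keeping $0$ fixed, without changing $\Lim(\theta,\xi)$. Hence it suffices to try environments bounded by $n(C+M_0)$ in absolute value. There are $2^{O(n^2)}$ of these, and also $N=2^{O(n^2)}$.
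\end{proof}

\subsection{Summaries}

Blocks can be arbitrarily long, so we need finite descriptions of them. A block interacts with the rest of the sequence through exponentially many values $\out(\theta,\xi,s)$, and a table indexed by all their combinations would be too large. However, inside a block all freeze quantifiers bind the same value. Each single evaluation therefore consults only one such value for each node of the formula.

\begin{definition}[Summary]
A \emph{marking} $\lambda$ assigns a truth value to each constraint and each temporal node of $\phi^*$. It defines an evaluation of the subformulae at the positions of a finite word $B$. Letters and connectives are evaluated as usual, freeze quantifiers are ignored, and a constraint takes the value of its mark. A temporal node $\theta$ is evaluated by (F1), (F2) or their mirror images, with $\lambda(\theta)$ in place of $\out(\theta,\xi,s)$. Let $\hit_\lambda(\theta,B)$ and $\pass_\lambda(\theta,B)$ be defined like $\hit$ and $\pass$, using this evaluation. The \emph{summary} of $B$ is the table of these two values for all $\theta$ and $\lambda$.
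\end{definition}

There are at most $2^{n+1}$ markings, so a summary has $2^{O(n)}$ bits. It shows whether $B$ is empty, because $\pass_\lambda(\phi^*,B)$ holds only in that case.

\begin{lemma}
\label{lem:dfa}
In time $2^{2^{O(n)}}$ one can build a deterministic finite automaton whose state after reading $B$ determines the summary of $B$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and label each position of $B$ with the subformulae true there. This labelling obeys the usual one-step expansion rules of LTL with past, with the marks supplying the missing values at the two ends of $B$. As $B$ is finite, it is the only labelling that does. A nondeterministic automaton with $2^{O(n)}$ states guesses it, checks the rules, and maintains the two bits $\hit_\lambda$ and $\pass_\lambda$ for each $\theta$. Apply the subset construction and take the product over all markings. The result has $(2^{2^{O(n)}})^{2^{n+1}}=2^{2^{O(n)}}$ states.
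\end{proof}

\begin{lemma}
\label{lem:summary}
Let $\theta$ be relevant, and let $\xi'$ be obtained from $\xi$ by giving the value $s$ to all variables bound in $\theta$. Let $\lambda$ give each constraint of $\theta$ its value under $\xi'$, and each proper temporal subformula $\theta'$ of $\theta$ the value $\out(\theta',\xi',s)$. Then $\hit(\theta,\xi,s)=\hit_\lambda(\theta,B_s)$ and $\pass(\theta,\xi,s)=\pass_\lambda(\theta,B_s)$.
\end{lemma}
\begin{proof}
The environments $\xi$ and $\xi'$ agree on the free variables of $\theta$, so we may replace the first by the second. We show by induction that every proper subformula of $\theta$ has, at every position of $B_s$, the same value in $\rho$ under $\xi'$ as in $B_s$ under $\lambda$. Letters and connectives are immediate, and constraints follow from the choice of $\lambda$. A freeze quantifier evaluated at a position of $B_s$ leaves $\xi'$ unchanged. Temporal formulae follow from (F1), (F2) and their mirror images. Applying this to the operands of $\theta$ proves the lemma.
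\end{proof}

\subsection{Windows and anchors}

Suppose that the blocks in some interval of time are known. The value of $\out(p\Un q,s)$ at the right end of the interval then determines its value throughout the interval, by (F3). For a since formula, the left end plays the same role. So one bit per formula suffices, however long the interval is. Nesting is handled by giving longer intervals to formulae of smaller height. Put
\[
r_h=(n+1-h)\,C\quad(0\le h\le n+1),\qquad R=r_0+1 .
\]

\begin{definition}[Windows and anchors]
Let $t\ge -R$. The \emph{window} $W_t$ consists of the summaries of $B_{t-R},\dots,B_{t+R}$ and of the \emph{calendar} $(\min(t,R+C),\ t\bmod M_0)$. The \emph{anchor} of a formula $\chi\in\LL$ of height $h$ is the instant $t+r_{h-1}$ if $\chi$ is a future formula, and $t-r_{h-1}$ if it is a past formula. The vector $a_t\in\{0,1\}^{\LL}$ assigns to each $\chi$ the value of $\out(\chi,\cdot)$ at its anchor.
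\end{definition}

Since $R=2^{O(n)}$, there are $2^{2^{O(n)}}$ possible windows. The \emph{offset} of an instant $s$ is $s-t$. If variables have known offsets in $[-R,R]$, the calendar determines their residues modulo $M_0$ and the value of every constraint on them. For $x\le c$, note that either the calendar gives $t$ exactly, or all instants of the window are at least $C$.

\begin{lemma}
\label{lem:eval}
There is a procedure, running in time $2^{O(n^2)}$, with the following property. Its input is $W_t$, a vector $b\in\{0,1\}^{\LL}$, a relevant formula $\theta$ of height $h$, and the offsets of an instant $s$ and of the values of $\xi$ on the free variables of $\theta$.
\begin{enumerate}
\item[(a)] If the offsets lie in $[-r_{h-1},r_{h-1}]$, and $b$ agrees with $a_t$ on formulae of height less than $h$, it returns $\hit(\theta,\xi,s)$ and $\pass(\theta,\xi,s)$.
\item[(b)] If the offsets lie in $[-r_h,r_h]$, and $b$ agrees with $a_t$ on formulae of height at most $h$, it returns $\out(\theta,\xi,s)$.
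\end{enumerate}
\end{lemma}
\begin{proof}
We define the procedure and prove it correct by induction on $h$.

For (a), it computes the marking of Lemma~\ref{lem:summary} and looks up the answer in the summary of $B_s$. Under $\xi'$, all variables of $\theta$ have known offsets in $[-r_{h-1},r_{h-1}]$, so the constraints can be evaluated. A proper temporal subformula $\theta'$ has height $h'\le h-1$, and $r_{h'}\ge r_{h-1}$. Hence $\out(\theta',\xi',s)$ is obtained from (b) at height $h'$.

For (b), assume by symmetry that $\theta$ is a future formula. If its bound $w$ is finite, then $w<C$. The instants $s+1,\dots,s+w$ have offsets of absolute value at most $r_h+C=r_{h-1}$, so (a) gives all the values that occur in the definition of $\out$.

If $\theta$ is unbounded, let $e=t+r_{h-1}$. The formula $\chi=\Lim(\theta,\xi)$ can be computed from the offsets and the calendar. It belongs to $\LL$, has height $h$, and has anchor $e$. Every free variable satisfies $\xi(x)\le t+r_h=e-C$, so Lemma~\ref{lem:limit} gives
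\[
\out(\theta,\xi,e)=\out(\chi,e)=a_t(\chi)=b(\chi).
\]
Starting from this value, the procedure applies (F3) at the instants $e,e-1,\dots,s+1$, taking $\hit$ and $\pass$ from (a).

The recursion has depth $O(n)$ and branching $2^{O(n)}$, which gives the time bound.
\end{proof}

The procedure can be run on any window $W$ and any vector $b$. For $\chi\in\LL$, let $\hit_\chi(W,b)$ and $\pass_\chi(W,b)$ be the values that part (a) returns for $\chi$ at its anchor, and put
\[
\step_\chi(W,b)=\hit_\chi(W,b)\lor\bigl(\pass_\chi(W,b)\land b(\chi)\bigr).
\]

\begin{definition}[Anchor automaton]
The \emph{anchor automaton} reads $W_{-R},W_{-R+1},\dots$ and guesses vectors $b_{-R},b_{-R+1},\dots$ in $\{0,1\}^{\LL}$. It checks that:
\begin{enumerate}
\item[(A1)] for future $\chi$ and all $t$, $b_t(\chi)=\step_\chi(W_{t+1},b_{t+1})$;
\item[(A2)] for past $\chi$, $b_{-R}(\chi)=0$ and, for all $t$, $b_{t+1}(\chi)=\step_\chi(W_t,b_t)$;
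\item[(A3)] for future $\chi$, there are infinitely many $t$ with $b_t(\chi)=0$ or $\hit_\chi(W_t,b_t)=1$;
\item[(A4)] $b_{-R}(\phi^*)=1$, and infinitely many blocks are non-empty.
\end{enumerate}
\end{definition}

This automaton never stores a window. After reading $W_t$ it keeps one bit for each $\chi\in\LL$: the bit $b_t(\chi)$ if $\chi$ is a future formula, and $\step_\chi(W_t,b_t)$ if it is a past formula. Conditions (A3) and (A4) add an initial state and at most $N+1$ B\"uchi conditions on transitions, which a counter merges into one. It is therefore a B\"uchi automaton with $2^{O(N)}$ states, and it can be built in time $2^{2^{O(n)}}\cdot2^{O(N)}$.

\section{Soundness and Completeness}
\label{sec:correct}

We show that the true vectors $a_t$ pass the checks (A1)--(A3), and that no other vectors do.

\begin{lemma}[Completeness]
\label{lem:complete}
The sequence $b_t=a_t$ satisfies (A1)--(A3).
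\end{lemma}
\begin{proof}
By Lemma~\ref{lem:eval}(a), $\hit_\chi(W_t,a_t)$ and $\pass_\chi(W_t,a_t)$ are the true values at the anchor of $\chi$. The anchor advances by one when $t$ does, so the equations in (A1) and (A2) are instances of (F3). For $t=-R$ the anchor of a past formula is negative, and no position precedes it, so $a_{-R}(\chi)=0$. Finally, if $\chi$ is a future formula and $a_t(\chi)=1$ for all large $t$, then $\hit(\chi,s)$ holds for arbitrarily large $s$. This gives (A3).
\end{proof}

\begin{lemma}[Soundness]
\label{lem:sound}
If a sequence $(b_t)$ satisfies (A1)--(A3), then $b_t=a_t$ for all $t$.
\end{lemma}
\begin{proof}
We show that $b_t(\chi)=a_t(\chi)$ for all $t$, by induction on the height of $\chi$. By the inductive hypothesis and Lemma~\ref{lem:eval}(a), the values $\hit_\chi(W_t,b_t)$ and $\pass_\chi(W_t,b_t)$ are the true ones for every $t$.

If $\chi$ is a past formula, the two sequences have the same initial value and obey the same recurrence, so they coincide.

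Let $\chi$ be a future formula, with anchor $t+r$. If $a_t(\chi)=1$, there is $t'>t$ such that $\hit(\chi,t'+r)$ holds and $\pass(\chi,u+r)$ holds for $t<u<t'$. Applying (A1) backwards from $t'$ gives $b_t(\chi)=1$. Conversely, let $b_t(\chi)=1$. By (A1), for $u=t+1,t+2,\dots$, as long as $\hit(\chi,u+r)$ fails we have $\pass(\chi,u+r)$ and $b_u(\chi)=1$. By (A3) this cannot go on forever. So a hit is reached, and $a_t(\chi)=1$.
\end{proof}

\begin{theorem}[Determinisation]
\label{thm:det}
Let $\phi$ be a closed directed formula of size $n$, width $k$ and period $M$, and let $N=(n+1)^{2k+1}M^k$. The set of encodings of the models of $\phi$ is recognised by
\begin{enumerate}
\item a B\"uchi automaton with $2^{2^{O(n)}}\cdot2^{O(N)}$ states, and
\item a deterministic parity automaton with $2^{2^{O(N)}}$ states and $2^{O(N)}$ priorities.
\end{enumerate}
Each can be built within a time bound of the same form as its number of states.
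\end{theorem}
\begin{proof}
For $t=-R$ the anchor of $\phi^*$ is negative, so $a_{-R}(\phi^*)=1$ if and only if $\rho\models\phi$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the anchor automaton accepts the windows of $\rho$ exactly when $\rho\models\phi$.

The windows are produced from the encoding by a deterministic machine. It stores the summaries of the last $2R$ completed blocks, initially empty ones, together with the calendar and the state of the automaton of Lemma~\ref{lem:dfa} on the current block. On the symbol $\#$ that closes $B_{t+R}$, it outputs $W_t$. It has $2^{2^{O(n)}}$ states.

For item 1, compose this machine with the anchor automaton, which moves only on $\#$, and count an accepting state only when it is entered on $\#$. A word with finitely many symbols $\#$ is then rejected, and a word with finitely many states is rejected by (A4).

For item 2, first determinise the anchor automaton over the alphabet of windows. By Proposition~\ref{prop:tools}, the result has $2^{2^{O(N)}}$ states and $2^{O(N)}$ priorities. Then compose as before, giving states entered on a letter other than $\#$ a rejecting priority that is less significant than all the others. The composition is deterministic, and the bounds follow since $N>n$.
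\end{proof}

\section{The Complexity of Realisability}
\label{sec:complexity}

\subsection{Upper bounds}

\begin{lemma}
\label{lem:game}
Realisability of a directed formula can be decided in time $2^{2^{O(N)}}$, and a finite-state controller can be built within that time if the answer is positive. With or without hidden inputs, realisability of directed formulae is in 3EXPTIME.
\end{lemma}
\begin{proof}
Consider the game in which Environment repeatedly plays either $\#$ or a set of inputs, and in the second case Controller completes the state with a set of outputs. Controller's strategies in this game correspond to those in the realisability game. A strategy realises $\phi$ exactly when no play consistent with it encodes a model of $\neg\phi$. Negation preserves directedness, width and period. So it suffices to play the game on the deterministic automaton for $\neg\phi$, with acceptance as Environment's objective. By Proposition~\ref{prop:tools}, this parity game is solved in time $(2^{2^{O(N)}})^{2^{O(N)}}=2^{2^{O(N)}}$, and a positional strategy is a finite-state controller. In all cases $N=2^{O(n^2)}$, so this is at most triply exponential.

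With hidden inputs, take the B\"uchi automaton for $\neg\phi$, which has $2^{2^{O(n^2)}}$ states, and project away the hidden letters. A strategy that ignores them is winning exactly when none of its visible plays is accepted by the projection. Determinising the projection and solving the game takes triply exponential time.
\end{proof}

\begin{theorem}[Doubly exponential synthesis]
\label{thm:2exp}
For every fixed $k\ge0$, realisability is 2EXPTIME-complete for directed formulae of width at most $k$ and period $1$. The same holds for \TPTLbP, for MTL+P, and for TPTL with at most $k$ variables and no congruences.
\end{theorem}
\begin{proof}
In all these cases $N$ is polynomial in $n$, so Lemma~\ref{lem:game} gives membership. All these classes contain LTL, whose realisability problem is 2EXPTIME-hard~\cite{Rosner92}. Timestamps do not affect that problem: an untimed winning strategy can ignore them, and a timed one can be run with $\tau_i=i$.
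\end{proof}

For \TPTLbP{} we have $N=n+1$, so the running time is $2^{2^{O(n)}}$, as in the classical algorithm for LTL.

\subsection{Real-valued timestamps}

In the game with \emph{variability} $\nu$, timestamps are non-negative reals, and Environment may use at most $\nu$ distinct timestamps in each open interval $(j,j+1)$ with $j\in\mathbb N$. Any finite number of states may still share a timestamp. Integer time is the case $\nu=0$.

\begin{theorem}[Bounded variability]
For every fixed $k\ge0$, realisability with variability $\nu$, given in binary, is 2EXPTIME-complete for directed formulae of width at most $k$ without congruences.
\end{theorem}
\begin{proof}
Hardness holds already for $\nu=0$. For membership, we adapt the construction using regions~\cite{AD94}. Let $(T_s)_{s\in\mathbb Z}$ be an increasing sequence, with $T_s=s$ for $s\le0$, that contains all integers and all timestamps and has at most $\nu$ terms in each interval $(j,j+1)$. The instant $s$ now stands for the time $T_s$. The block $B_s$ consists of the states with timestamp $T_s$, variables take values $T_s$, and offsets refer to indices. In the definition of $\out$, the condition $s'\le s+w$ becomes $T_{s'}\le T_s+w$.

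Facts (F1)--(F3) and Lemmas~\ref{lem:limit}, \ref{lem:dfa} and~\ref{lem:summary} hold with the same proofs, reading $T_s$ for $s$ where a time is meant. The bound of Lemma~\ref{lem:count} holds for real environments, and the possible limits are found by solving systems of difference constraints. The rest of the argument uses the integers in two ways.

First, it uses that an offset of $C$ covers $C$ units of time. Put $C'=(\nu+1)(C+1)$. The interval $[T_s,T_s+C]$ contains at most $C'$ terms of the sequence, so $T_{s+C'}>T_s+C$. It suffices to define the radii $r_h$ with $C'$ in place of $C$.

Second, it uses the calendar to compare times in the window. We replace the calendar by the \emph{region} of $T_{t-R},\dots,T_{t+R}$. This records which of them are integers, the order of their fractional parts, and $\min(\lfloor T_{t-R}\rfloor,C)$. Since every integer occurs in the sequence, the region determines the differences of the integer parts. It therefore decides all constraints and all comparisons with finite bounds inside the window. The numbers of regions and of windows are doubly exponential in $n+\log(\nu+1)$, and the anchor automaton still has $2^{O(N)}$ states.

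In the finite game, each move $\#$ now also announces the region of the last $2R+1$ instants, including the one being opened. The new time is either the next integer or, if fewer than $\nu$ instants have followed the last integer, any real strictly between the current time and the next integer. The current region shows whether the second option is available, as $2R\ge\nu$. By density, the set of regions that can be obtained in this way depends only on the current region, and not on the reals that realise it. Environment must choose from this set.

A winning strategy of Controller in the finite game wins the real-valued game, by computing regions as the play proceeds. A winning strategy of Environment can be played in the real-valued game, by choosing at each step a real that realises the announced region. By determinacy the two games have the same winner, and the finite one is solved in doubly exponential time.
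\end{proof}

\subsection{Lower bounds}

We reduce from a corridor tiling game in the style of~\cite{Chlebus86}. As in the classical lower bounds of~\cite{VS85,Rosner92}, cells carry binary addresses and Environment points at an error. Here the addresses are exponentially long, and the main task is to compare two of them at an unbounded distance.

A \emph{tiling system} consists of a finite set $D$ of tiles, subsets $D_{\rm init}$, $D_{\rm left}$, $D_{\rm right}$, and relations $H,V_0,V_1\subseteq D^2$. A \emph{row} is a word over $D$ that starts in $D_{\rm left}$, ends in $D_{\rm right}$, and has consecutive tiles related by $H$. In the game with $S$ columns, Builder first lays a row in $D_{\rm init}^S$. Then, repeatedly, Spoiler chooses $u\in\{0,1\}$, and Builder lays a row of length $S$ such that, in each column, the old and the new tile are related by $V_u$. Builder wins if she can continue forever.

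\begin{lemma}
\label{lem:tiling}
Fix an alternating Turing machine all of whose computations halt. From an input of length $m\ge1$ one can compute in polynomial time a tiling system with $O(m)$ tiles such that, for every $S$ exceeding both $m$ and the space used, Builder wins with $S$ columns if and only if the input is accepted.
\end{lemma}
\begin{proof}
Write configurations as words of length $S$ between two border symbols. We may assume that a step is determined by an existential bit $e$ and a universal bit $u$, only one of which matters, and that halting configurations repeat. The new symbol of a cell is then a function $f_{e,u}$ of the old symbols of the cell and its two neighbours.

A tile is a tuple $(\gamma_-,\gamma,\gamma_+,e,j)$ with $0\le j\le m$, where $\gamma$ does not contain a rejecting state. The relation $H$ requires the triples to overlap, $e$ to stay the same, and $j$ to become $\min(j+1,m)$. The sets $D_{\rm left}$ and $D_{\rm right}$ require the border symbol on the respective side, and $D_{\rm left}$ also requires $j=0$. The set $D_{\rm init}$ requires $\gamma$ to be symbol number $j$ of the initial configuration, which is blank for $j=m$. The relation $V_u$ requires the new middle symbol to be $f_{e,u}(\gamma_-,\gamma,\gamma_+)$, with all arguments other than $u$ taken from the old tile. Builder's only freedom is thus the choice of $e$ in each row, and she can continue forever exactly when the existential player can avoid rejection.
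\end{proof}

To count exponentially far, we use the familiar device of residues modulo small primes. Let $q_1,\dots,q_\ell$ be distinct primes, with sum $Q$ and product $L\ge2$. A timed state sequence is \emph{standard} if $\tau_{i+1}=\tau_i+1$ for all $i$ and, for each $j$, a letter $z_j$ holds exactly at the positions divisible by $q_j$. The first condition is expressed by $\name{Unit}=\G\,x.\X\,y.(y=x+1)$. The second is expressed by an LTL formula $\name{Per}$ of size $O(Q)$.

For an LTL formula $\gamma$, we write $\X^{[L]}\gamma$ for the statement that $\gamma$ holds exactly $L$ positions ahead. We write $\F^{[L]}\gamma$ for the statement that $\gamma$ holds some positive multiple of $L$ positions ahead.

\begin{lemma}
\label{lem:modalities}
On standard sequences, $\X^{[L]}\gamma$ and $\F^{[L]}\gamma$ are expressed by closed formulae of size $O(|\gamma|+\ell Q^2)$ in each of the following classes:
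\begin{enumerate}
\item[(a)] TPTL with $\ell+1$ variables and no congruences, even if constants are written in unary;
\item[(b)] TPTL with two variables and width $1$, using congruences;
\item[(c)] TPTL+P with two variables, width $1$, and no congruences.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we give a context $\name{Store}[\cdot]$ and a formula $\mu$. Started at position $i$, the context evaluates its argument at one position in $(i,i+L]$, under an environment in which $\mu$ holds at a position $i'>i$ if and only if $i'\equiv_L i$. We can then take
\[
\X^{[L]}\gamma=\name{Store}[\neg\mu\Un(\mu\land\gamma)],\qquad
\F^{[L]}\gamma=\name{Store}[\F(\mu\land\gamma)].
\]
For (a), writing $\X^d$ for $d$ nested operators $\X$, let
\begin{align*}
\name{Store}[\psi]&=x_0.\bigl(\neg z_1\Un(z_1\land x_1.(\neg z_2\Un(z_2\land x_2.(\cdots\neg z_\ell\Un(z_\ell\land x_\ell.\X\psi)\cdots))))\bigr),\\
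\mu&=\bigwedge_{j=1}^{\ell}\ \bigvee_{d<Q}\bigl(x_j=x_0+d\land\X^d z_j\bigr).
\end{align*}
The variable $x_j$ is bound at a position $i+d_j$ divisible by $q_j$, where $d_j\le\sum_{j'}(q_{j'}-1)<\min(Q,L)$. So $\mu$ holds at $i'$ exactly when $q_j$ divides $i'+d_j$ for all $j$. This means that $i'\equiv i$ modulo every $q_j$, and hence modulo $L$.

For (b) and (c), let $\name{Store}[\psi]=x.\X\psi$. For (b) take $\mu=y.(y\equiv_L x)$. For (c) take
\[
\mu=\bigwedge_{j=1}^{\ell}\ \bigvee_{d<q_j}\bigl(\X^d z_j\land\mathsf P\,y.(y=x\land\X^d z_j)\bigr).
\]
Timestamps are strictly increasing, so the constraint $y=x$ identifies position $i$.
\end{proof}

We lay out a play of the tiling game with $2^L$ columns on a standard sequence. The sequence is cut into \emph{cells} of $L$ positions. Along each cell, the letter $\name{bit}$ spells the column number, most significant bit first. Tiles are letters, and the tile of a cell is given at its first position. These letters and the $z_j$ are the outputs. Spoiler's choice for a row is the value of an input $\name{dir}$ at the first position of that row. Put
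\begin{align*}
\name{cell}&=z_1\land\dots\land z_\ell, & \name{last}&=\X\,\name{cell},\\
\name{All}(\gamma)&=\gamma\Un(\gamma\land\name{last}), & \name{row}&=\name{cell}\land\name{All}(\neg\name{bit}).
\end{align*}
The formula $\name{All}(\gamma)$ says that $\gamma$ holds up to the end of the current cell. Identifying a set of tiles with its disjunction, let $\name{Shape}$ be the conjunction of $\name{Per}$, of a formula saying that exactly one tile holds wherever $\name{cell}$ does, and of
\begin{gather*}
\name{All}(\neg\name{bit})\land\G\bigl(\X^{[L]}\name{bit}\leftrightarrow\neg(\name{bit}\leftrightarrow(\name{last}\lor\X\,\name{All}(\name{bit})))\bigr),\\
\G(\name{row}\to D_{\rm left})\land\G(\name{cell}\land\name{All}(\name{bit})\to D_{\rm right})\land\bigl((\name{cell}\to D_{\rm init})\Un\X\,\name{row}\bigr),\\
\G\Bigl(\name{cell}\land\neg\name{All}(\name{bit})\to\bigvee_{(d,d')\in H}\bigl(d\land\X(\neg\name{cell}\Un(\name{cell}\land d'))\bigr)\Bigr).
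\end{gather*}
The first line makes the addresses count modulo $2^L$ from $0$: a bit flips exactly when all less significant bits are $1$. Given $\name{Unit}$, the formula $\name{Shape}$ thus says that the outputs describe a sequence of rows, the first of which is initial.

For the vertical relations, write $\name{dir}_1=\name{dir}$ and $\name{dir}_0=\neg\name{dir}$, and define
\[
\name{Clash}(\zeta)=\bigvee_{u\in\{0,1\}}\ \bigvee_{(d,d')\notin V_u}
d\land\X\Bigl(\neg\name{row}\Un\bigl(\name{row}\land\name{dir}_u\land(\neg\X\,\name{row}\Un(\name{cell}\land\zeta\land d'))\bigr)\Bigr).
\]
At the start of a cell, this says that the next row has a cell that starts with $\zeta$ true and whose tile may not follow the current one, given Spoiler's choice.

\begin{lemma}
\label{lem:reduction}
Let $\name{chk}$ be a second input, and put
\begin{align*}
\zeta&=\neg\name{last}\Un(\name{last}\land\name{chk}),\qquad
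\name{Once}=\neg\name{chk}\Un(\name{chk}\land\X\G\neg\name{chk}),\\
\name{Same}&=\name{All}\bigl(\name{bit}\leftrightarrow\F^{[L]}(\zeta\land\name{bit})\bigr),\\
\name{Err}&=\name{Once}\land\F(\name{cell}\land\name{Same}\land\name{Clash}(\zeta)).
\end{align*}
Then $\name{Unit}\to(\name{Shape}\land\neg\name{Err})$ is realisable if and only if Builder wins with $2^L$ columns.
\end{lemma}
\begin{proof}
Call a cell \emph{challenged} if $\name{chk}$ holds at its last position, so that $\zeta$ holds exactly at the positions of challenged cells. Assume $\name{Unit}$, $\name{Shape}$ and $\name{Once}$. At most one cell is challenged, and at the start of any earlier cell, $\name{Same}$ says that the two cells have the same address. Hence $\name{Err}$ holds if and only if a cell is challenged and violates the vertical relation with the cell in the same column of the previous row.

If Builder wins, Controller outputs the letters $z_j$, the addresses, and the rows given by Builder's strategy. This is possible because $\name{dir}$ is known before the first tile of a row is output. Whenever $\name{Unit}$ holds, $\name{Shape}$ holds and $\name{Err}$ fails.

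Conversely, fix a winning strategy of Controller. Given Spoiler's choices $u_1,u_2,\dots$, consider the play in which $\tau_i=i$, $\name{chk}$ is never true, and $\name{dir}$ is true exactly at the positions $jL2^L$ with $u_j=1$. It satisfies $\name{Shape}$, and its row number $j$ depends only on $u_1,\dots,u_j$. This defines a strategy for Builder. Suppose that some cell violates the vertical relation with the previous row. Change the inputs by making $\name{chk}$ true at the last position of that cell only. The two plays agree before that position, so they agree on the two tiles and on Spoiler's choice, as $L\ge2$. The new play is also won by Controller, so it satisfies $\name{Shape}\land\neg\name{Err}$. This contradicts the first paragraph.
\end{proof}

With hidden inputs, Environment can choose the column in advance, and $\F^{[L]}$ is not needed.

\begin{lemma}
\label{lem:hidden}
Let $\name{sec}$ be a hidden input, and put $\zeta'=\name{All}(\name{bit}\leftrightarrow\name{sec})$ and
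\[
\name{Err}'=\G(\name{sec}\leftrightarrow\X^{[L]}\name{sec})\land\F(\name{cell}\land\zeta'\land\name{Clash}(\zeta')).
\]
Then $\name{Unit}\to(\name{Shape}\land\neg\name{Err}')$ is realisable if and only if Builder wins with $2^L$ columns.
\end{lemma}
\begin{proof}
Given $\name{Unit}$ and $\name{Shape}$, the formula $\name{Err}'$ says that $\name{sec}$ spells the same address in every cell, and that there is a vertical violation in that column. So a winning strategy of Builder gives one of Controller, as before. Conversely, a winning strategy of Controller defines a strategy of Builder, as before. If this produced a violation in some column, letting $\name{sec}$ spell that column in every cell would leave the outputs unchanged and make $\name{Err}'$ true.
\end{proof}

\begin{theorem}[Triply exponential synthesis]
\label{thm:3exp}
\leavevmode
\begin{enumerate}
\item Realisability of TPTL is 3EXPTIME-complete. It is hard without congruences and with unary constants. It is also hard with congruences, two variables and width $1$.
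\item Realisability of TPTL+P is 3EXPTIME-hard for formulae with two variables, width $1$ and no congruences.
\item With hidden inputs, realisability is 3EXPTIME-complete for \TPTLbP, for MTL+P, for TPTL, and for congruence-free TPTL with any fixed number $k\ge2$ of variables.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:game}. A language in 3EXPTIME is accepted by a halting alternating machine in space $2^{2^{g(m)}}$, for some polynomial $g$~\cite{CKS81}. Take the tiling system of Lemma~\ref{lem:tiling} and the first $\ell=g(m)+m$ primes. Then $Q$ is polynomial in $m$ and $L\ge2^\ell$, so $2^L$ columns suffice. The formula of Lemma~\ref{lem:reduction} has size $O(\ell(|D|^2+Q^2))$ and is computable in polynomial time. The three cases of Lemma~\ref{lem:modalities} give items 1 and 2.

For item 3, use Lemma~\ref{lem:hidden}. The only timed subformulae are $\name{Unit}$ and those of the form $\X^{[L]}\gamma$. We write the latter as $x.\F\,y.(y=x+L\land\gamma)$, with $L$ in binary. Both are then MTL formulae, and TPTL formulae with two variables. Replacing $\X$ by $\X_1$ in $\name{Unit}$ and $\F$ by $\F_L$ in $\X^{[L]}\gamma$ gives equivalent \TPTLbP{} formulae.
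\end{proof}

So none of the hypotheses of Theorem~\ref{thm:2exp} can be dropped. The same reduction shows how the complexity grows with the number of variables.

\begin{theorem}[Fixed number of variables]
\label{thm:vars}
Fix $k\ge2$. Realisability of TPTL with $k$ variables and no congruences can be decided in time $2^{2^{O(n^{2k+1})}}$, and cannot be decided in time $2^{2^{O(n^{(k-1)/3})}}$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:game}. Let $\ell=k-1$. By the time hierarchy theorem, some language $A$ is decidable in time $2^{2^{m^\ell}}$ but not in time $2^{2^{m^\ell-1}}$. It is accepted by a halting alternating machine in space $O(2^{m^\ell})$~\cite{CKS81}. By Bertrand's postulate there are $\ell$ primes between $2m$ and $2^{\ell+1}m$. For these, $Q=O(m)$ and $L\ge2m^\ell$, so $2^L$ columns suffice for large $m$. Lemmas~\ref{lem:tiling}, \ref{lem:modalities}(a) and~\ref{lem:reduction} reduce $A$ to formulae with $k$ variables and size $O(m^2)$. An algorithm with the second time bound would thus decide $A$ in time $2^{2^{O(m^{2\ell/3})}}$, a contradiction.
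\end{proof}

Finally, the gap between the logics is visible in the size of formulae and automata. We use the classical language in which a marked word repeats an earlier one~\cite{CKS81,KV05}.

\begin{theorem}[Succinctness]
There are congruence-free TPTL formulae $\Psi_\ell$, of size polynomial in $\ell$, such that every deterministic parity automaton for the encodings of the models of $\Psi_\ell$ has at least $2^{2^{2^\ell}}$ states. Every \TPTLbP{} or MTL+P formula equivalent to $\Psi_\ell$ has size $2^{\Omega(\ell)}$.
\end{theorem}
\begin{proof}
Use the first $\ell$ primes and Lemma~\ref{lem:modalities}(a), and let
\[
\Psi_\ell=\name{Unit}\land\name{Per}\land\name{Once}\land\F(\name{cell}\land\F^{[L]}\zeta\land\name{Same}).
\]
It requires the challenged cell to spell the same word as some earlier cell. For each $E\subseteq\{0,1\}^L$, take a prefix of an encoding that lists $E$ in unchallenged cells. Continue it with a challenged cell spelling $e$, followed by unchallenged cells. The result is a model if and only if $e\in E$. So these $2^{2^L}\ge2^{2^{2^\ell}}$ prefixes lead to distinct states. By Theorem~\ref{thm:det}, a \TPTLbP{} or MTL+P formula of size $n$ has a deterministic automaton with $2^{2^{O(n^3)}}$ states, which gives the second claim.
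\end{proof}

\section{Conclusions}
\label{sec:conclusions}

TPTL and \TPTLbP{} have the same satisfiability complexity and share a tableau, but their realisability problems are one exponential apart. Over integer time and under complete information, binary constants, past operators and freeze quantifiers of bounded reach can all be added to LTL without leaving 2EXPTIME. In the lower bounds for complete information, the third exponential appears because a formula can carry one of exponentially many values across an unbounded stretch of time. A hidden input lets Environment carry such information on the formula's behalf.

We have not determined the exact exponent of $n$ in Theorem~\ref{thm:vars}, nor proved an upper bound matching item 2 of Theorem~\ref{thm:3exp}. Our algorithm also relies on explicit determinisation. Whether the doubly exponential bound can be reached by a rule-based search, in the spirit of the one-pass tableau of~\cite{GGMR18}, remains open.

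\begin{thebibliography}{99}

\bibitem{AD94} R.~Alur and D.~L.~Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.

\bibitem{AH93} R.~Alur and T.~A.~Henzinger. Real-time logics: complexity and expressiveness. \emph{Information and Computation} 104(1), 1993.

\bibitem{AH94} R.~Alur and T.~A.~Henzinger. A really temporal logic. \emph{Journal of the ACM} 41(1), 1994.

\bibitem{BEGHMS16} T.~Brihaye, M.~Esti\'evenart, G.~Geeraerts, H.-M.~Ho, B.~Monmege and N.~Sznajder. Real-time synthesis is hard! In \emph{FORMATS}, 2016. arXiv:1606.07124.

\bibitem{CKS81} A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28(1), 1981.

\bibitem{Chlebus86} B.~S.~Chlebus. Domino-tiling games. \emph{Journal of Computer and System Sciences} 32(3), 1986.

\bibitem{CGGMT20} A.~Cimatti, L.~Geatti, N.~Gigante, A.~Montanari and S.~Tonetta. Reactive synthesis from extended bounded response LTL specifications. In \emph{FMCAD}, 2020.

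\bibitem{DGMSS17} D.~Della Monica, N.~Gigante, A.~Montanari, P.~Sala and G.~Sciavicco. Bounded timed propositional temporal logic with past captures timeline-based planning with bounded constraints. In \emph{IJCAI}, 2017.

\bibitem{DGRR09} L.~Doyen, G.~Geeraerts, J.-F.~Raskin and J.~Reichert. Realizability of real-time logics. In \emph{FORMATS}, 2009.

\bibitem{GGMR18} L.~Geatti, N.~Gigante, A.~Montanari and M.~Reynolds. One-pass and tree-shaped tableau systems for TPTL and TPTL$_{\mathrm b}$+Past. In \emph{GandALF}, 2018. arXiv:1809.03101.

\bibitem{GMCOR18} N.~Gigante, A.~Montanari, M.~Cialdea Mayer, A.~Orlandini and M.~Reynolds. A game-theoretic approach to timeline-based planning with uncertainty. In \emph{TIME}, 2018. arXiv:1807.04837.

\bibitem{HD23} P.~Heim and R.~Dimitrova. Taming large bounds in synthesis from bounded-liveness specifications. In \emph{TACAS}, 2023. arXiv:2301.10032.

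\bibitem{KV00} O.~Kupferman and M.~Y.~Vardi. Synthesis with incomplete information. In \emph{Advances in Temporal Logic}, Kluwer, 2000.

\bibitem{KV05} O.~Kupferman and M.~Y.~Vardi. From linear time to branching time. \emph{ACM Transactions on Computational Logic} 6(2), 2005.

\bibitem{MNP07} O.~Maler, D.~Ni\v{c}kovi\'c and A.~Pnueli. On synthesizing controllers from bounded-response properties. In \emph{CAV}, 2007.

\bibitem{NP10} D.~Ni\v{c}kovi\'c and N.~Piterman. From MTL to deterministic timed automata. In \emph{FORMATS}, LNCS 6246, pp.~152--167, 2010.

\bibitem{Piterman07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{PR89} A.~Pnueli and R.~Rosner. On the synthesis of a reactive module. In \emph{POPL}, 1989.

\bibitem{Rosner92} R.~Rosner. \emph{Modular Synthesis of Reactive Systems}. PhD thesis, Weizmann Institute of Science, 1992.

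\bibitem{VS85} M.~Y.~Vardi and L.~J.~Stockmeyer. Improved upper and lower bounds for modal logics of programs. In \emph{STOC}, 1985.

\bibitem{Zielonka98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200(1--2), 1998.

\end{thebibliography}
\end{document}
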